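# An exact convex relaxation for free-layout truss design with displacement bounds at every node

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum-weight design of linearly elastic trusses under $K$ linearly independent loads, with convex bounds on the displacement of every node, on the stress in every bar that is present, and on compliance. This nonconvex problem is shown to have an exact convex relaxation once joints may be added. The relaxation replaces compatibility by a balance of work at each node. On a stable, connected ground structure satisfying a mild condition at the supports, its value is a lower bound for all designs. The bound is approached by feasible trusses in which nodes become small linkages and bars become bundles. For point loads and supports inside a bounded open convex domain, we deduce a Michell-type formula for the least weight over all layouts. With norm bounds, the relaxation is a conic quadratic problem for one load, and a semidefinite problem approximates it within the factor $\sqrt{1+2\ln 6K}$ for $K$ loads. Bars may cross and may be arbitrarily short, and buckling is not modelled.

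**Keywords** Truss topology design · Displacement and stress constraints · Hidden convexity · Michell trusses · Conic programming

## 1 Introduction

Consider the truss topology design (TTD) problem on a ground structure $G$ in $\mathbb R^d$, $d\ge2$:

$$(P_G)\quad\begin{array}{ll}\inf&\sum_i t_i\\ \text{s.t.}&A(t)u=f,\\ &u(x)\in U\quad\text{for every node }x,\\ &\sigma_i\in\Sigma\quad\text{for every bar }i,\\ &u|_F\in Z.\end{array}$$

Here $t_i$ are the bar volumes, $A(t)$ is the stiffness matrix, and the $K$ columns of $f$ are the loads. The matrix $u(x)\in\mathbb R^{d\times K}$ lists the displacements of node $x$, and $\sigma_i\in\mathbb R^K$ lists the stresses in bar $i$. The sets $U,\Sigma,Z$ are convex, and $U$ is bounded. The last constraint covers requirements at a given set $F$ of nodes, such as compliance bounds. Unused bars and nodes may be deleted. In the *free-layout* problem $(P_\Omega)$, the designer may use any finite set of nodes in a domain $\Omega$.

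With compliance constraints alone, the problem is convex and has conic formulations [2]. For one load, its free-layout version is described by the duality theory going back to Michell [11]; see [3]. Displacement and stress constraints make the feasible set nonconvex. Beck, Ben-Tal and Tetruashvili [1] treated them by a sequence of inner conic quadratic approximations, which aims at a KKT point. This leaves open how light a feasible truss can be, and whether convex optimization can find a nearly lightest one.

We answer both questions when joints may be added. The idea is to give each end of a bar a new variable, the product of its axial displacement and the bar force. These *work fluxes* obey a linear balance law at each node. Keeping this law and equilibrium, and dropping compatibility, gives a convex problem $(R_G)$. We prove the following under the assumptions of Sects. 2 and 4.

1. The value of $(R_G)$ is at most that of $(P_G)$. Every feasible point of $(R_G)$ is realized, with arbitrarily little extra weight, by a stable feasible truss in an arbitrarily small neighborhood of $G$ (Theorem 3.2). The bounds hold at all the added nodes and bars.
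2. On complete ground structures that fill a bounded open convex domain $\Omega$, the values of $(P_G)$ and $(R_G)$ both converge to the value of $(P_\Omega)$. This value is given by a convex dual problem (Theorem 4.3).
3. For one load and norm bounds, $(R_G)$ is a conic quadratic problem with two small cones per bar. For several loads it has a semidefinite approximation (Propositions 5.1 and 5.2).

For example, take one load and the sole requirement that no node move farther than $\rho$. The least weight over all layouts in $\Omega$ is then

$$\sup\Big\{\sum_x\big(f(x)^Tv(x)-\rho|f(x)|\,p(x)\big)\ :\ |\tau^T\partial_\tau v|+\rho|\partial_\tau p|\le2\sqrt p\ \text{ in }\Omega\text{ for all }|\tau|=1\Big\},\tag{1.1}$$

where the vector field $v$ vanishes at the supports and $p\ge0$. For constant $p$, the constraint is Michell's bound on a virtual strain. Example 5.3 shows that a variable $p$ is needed in general.

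Earlier approaches to these constraints include optimality criteria for prescribed deflections (see the survey [13]), bilevel programming [9], $\varepsilon$-relaxation [5] and branch-and-bound [14]. To our knowledge, none gives an exact convex description under a bound on all displacements.

Two of our ingredients have precedents. First, local conservation laws yield convex bounds in photonic design [10], and semidefinite bounds for topology optimization are studied in [6]. In power networks, the conic relaxation of the branch flow model can be made exact by inserting phase shifters [7]; our linkages play a similar role. Second, Camar-Eddine and Seppecher [4] and Guevara Vasquez, Milton and Onofrei [8] showed that spring networks realize every balanced positive semidefinite response matrix. Those theorems do not control the weight or the displacements of interior nodes. Both must be controlled here.

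Section 2 introduces the relaxation and the assumptions. Section 3 proves its exactness, and Sect. 4 treats free layouts. Conic formulations and an exactly solved example are given in Sect. 5.

## 2 The work balance relaxation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors or matrices, $e_j$ for coordinate vectors, and $\operatorname{val}$ for optimal values. The density and the Young modulus are $1$.

A finite set $X_0\subset\mathbb R^d$ of *terminals* is given. It consists of pinned supports $\Gamma$ and free terminals $F$. The load is a map $f:F\to\mathbb R^{d\times K}$. Maps on $F$ are extended by zero to all other nodes. We assume throughout that:

- the loads are linearly independent, that is, $f(x)\lambda=0$ for all $x$ implies $\lambda=0$;
- $U\subset\mathbb R^{d\times K}$, $\Sigma\subseteq\mathbb R^K$ and $Z\subseteq U^F$ are closed convex sets with the origin in their interiors, and $U$ is bounded.

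A further scenario $f\lambda$ has displacements $u\lambda$ and stresses $\sigma_i^T\lambda$, so its constraints can be absorbed into $U,\Sigma,Z$.

A *framework* is a finite set of distinct nodes, with bars joining some pairs of them. Bars interact only at their ends. Bar $i$ runs from $x_i^-$ to $x_i^+$ and has length $\ell_i$ and unit direction $\tau_i$. A *motion* is a vector field $\phi$ on the nodes for which every elongation $\tau_i^T(\phi(x_i^+)-\phi(x_i^-))$ vanishes. We use two standard facts:

- The motions of a complete framework on an affinely spanning set are the fields $b+Wx$ with $W$ skew.
- A skew matrix that vanishes on a hyperplane is zero.

A *ground structure* is a framework whose nodes include $X_0$. It is *stable* if its only motion vanishing on $\Gamma$ is zero. A *truss* is a stable ground structure with areas $\alpha_i>0$. Its weight is $\sum_it_i$, where $t_i=\alpha_i\ell_i$.

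For a displacement field $u$, the axial end displacements, stresses and forces are the vectors in $\mathbb R^K$ given by

$$a_i^\pm=u(x_i^\pm)^T\tau_i,\qquad\sigma_i=(a_i^+-a_i^-)/\ell_i,\qquad s_i=\alpha_i\sigma_i.\tag{2.1}$$

The displacement of a truss is the unique $u$ that vanishes on $\Gamma$ and satisfies

$$\sum_{i:\,x_i^+=x}\tau_is_i^T-\sum_{i:\,x_i^-=x}\tau_is_i^T=f(x)\quad\text{for every node }x\notin\Gamma.\tag{2.2}$$

The truss is *feasible* if it meets the constraints displayed in Sect. 1. The infimum in $(P_G)$ runs over feasible trusses that are subframeworks of $G$.

Set $J_i^\pm=a_i^\pm s_i^T\in\mathbb R^{K\times K}$ and $z=u|_F$. Multiplying (2.2) by $u(x)^T$ gives the *work balance*

$$\sum_{i:\,x_i^+=x}J_i^+-\sum_{i:\,x_i^-=x}J_i^-=z(x)^Tf(x)\quad\text{for every node }x.\tag{2.3}$$

It also holds at the supports, where both sides vanish.

A *state* of bar $i$ is a pair $(u^-,u^+)\in U\times U$ of end displacements whose stress $\sigma$, computed as in (2.1), lies in $\Sigma$. A *strand* is a state together with an area $\alpha>0$. Let $\mathcal C_i$ be the convex cone of all finite sums, possibly empty, of the vectors

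$$\alpha\,(\ell_i,\ \sigma,\ a^-\sigma^T,\ a^+\sigma^T)\tag{2.4}$$

given by strands of bar $i$. The relaxation is

$$(R_G)\quad\begin{array}{ll}\min&\sum_it_i\\ \text{s.t.}&(t_i,s_i,J_i^-,J_i^+)\in\mathcal C_i\quad\text{for every bar }i,\\ &(2.2),\ (2.3),\quad z\in Z.\end{array}$$

**Lemma 2.1** *We have $\operatorname{val}(R_G)\le\operatorname{val}(P_G)$. If $G$ is stable, then $(R_G)$ has an optimal solution.*

*Proof* A feasible truss gives a feasible point of the same weight, with one strand on each bar that it uses. If $G$ is stable, sufficiently large equal areas give a feasible truss. The states of a bar form a compact set and $\ell_i>0$, so $\mathcal C_i$ has compact sections $\{t_i\le\text{const}\}$. Since $Z$ is compact, the minimum is attained. □

For the converse we need the following condition on $G$.

**Property A** *The ground structure is stable and connected, and the directions of the bars at each node span a space of dimension at least $d-1$.*

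At nodes outside $\Gamma$, the last requirement follows from stability. For $d=2$ it follows from connectedness.

## 3 Exactness of the relaxation

Strands meeting at a node may demand different displacements of that node. We will connect them through a linkage that supplies all these displacements at once. The linkage must have no unwanted motions, and its own nodes must respect the bound $U$.

**Lemma 3.1** *Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be distinct, and let $u_1,\dots,u_m\in\operatorname{int}U$. There is a framework containing the nodes $\xi_j$, with a label $\omega(\xi)\in\operatorname{int}U$ at each node, such that $\omega(\xi_j)=u_j$ and the motions are exactly the fields*

$$\phi(\xi)=b+W\xi+\omega(\xi)\lambda,\qquad b\in\mathbb R^d,\quad W^T=-W,\quad\lambda\in\mathbb R^K.\tag{3.1}$$

*Proof* Cover the convex hull of the $u_j$ by finitely many open coordinate boxes that meet it and lie in $\operatorname{int}U$. Their union is connected. Choose a finite set $T\subset\mathbb R$ containing all entries of the $u_j$. Take it so large that the grid $T^{d\times K}$ meets each box, and each nonempty intersection of two boxes, in a product set with at least two values in every coordinate. Let $S$ be the set of grid points in the union of the boxes.

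Start with the nodes $\xi_j$, labelled $u_j$. Consider each pair $u,u'\in S$ whose difference has rank one, with column space $\mathbb Rg$, and each vector $\tau$ in a fixed basis of $g^\perp$. Choose affinely independent points $\zeta_0,\dots,\zeta_d$. Create nodes $\zeta_l$ labelled $u$ and nodes $\zeta_l+\tau$ labelled $u'$, and join $\zeta_l$ to $\zeta_l+\tau$. Generic choices keep all nodes distinct. Finally, join any two nodes that have the same label.

Every bar is orthogonal to the columns of the difference of its end labels. Hence each field (3.1) is a motion.

Conversely, let $\phi$ be a motion. Every $u\in S$ belongs to one of the pairs above, so the nodes labelled $u$ form a complete framework on an affinely spanning set. On these nodes, $\phi(\xi)=b(u)+W(u)\xi$ with $W(u)$ skew. The bars created for $u,u',\tau$ give

$$\tau^T\big[b(u')-b(u)+(W(u')-W(u))\zeta_l\big]=0,\qquad l=0,\dots,d.$$

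By affine independence, $\tau^T(b(u')-b(u))=0$ and $(W(u')-W(u))\tau=0$. Since $\tau$ runs over a basis of $g^\perp$,

$$W(u')=W(u),\qquad b(u')-b(u)\in\mathbb Rg.\tag{3.2}$$

Now work on the grid points of one box. A change in row $i$ alone has rank one, with $g=e_i$. By (3.2), $W$ is constant, and each component $b_j(u)$ depends only on row $j$ of $u$.

Take $i\ne j$, and change the entries $(i,k)$ and $(j,k)$ simultaneously by nonzero amounts $\beta_i$ and $\beta_j$. Then $g=\beta_ie_i+\beta_je_j$, and (3.2) gives

$$\Delta b_i/\beta_i=\Delta b_j/\beta_j.$$

The left side depends only on the choices in row $i$, and the right side only on those in row $j$. These choices are independent. Thus all such quotients equal one number $\lambda_k$, and $b(u)=b+u\lambda$ on this box.

The constants $b,W,\lambda$ agree on two overlapping boxes, since their common grid has two values in every coordinate. By connectedness they agree on all boxes. □

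**Theorem 3.2** *Let $G$ satisfy Property A, let $(t,s,J,z)$ be feasible for $(R_G)$, and let $\varepsilon>0$. There is a feasible truss of weight at most $\sum_it_i+\varepsilon$. Its nodes form clusters within distance $\varepsilon$ of the nodes of $G$. Each of its bars lies within a cluster or joins two clusters that are adjacent in $G$.*

*Proof* **Step 1: strands.** Write each $(t_i,s_i,J_i^-,J_i^+)$ as a sum of strands. Multiply all states and $z$ by a number $\theta<1$ close to $1$, and divide all areas by $\theta$. This preserves (2.2) and (2.3). The end displacements, the stresses and $z$ now lie in the interiors of $U$, $\Sigma$ and $Z$.

On each bar add $K+1$ *idle* strands of small area, with

$$u^-=u^+\in\{0,\ c\tau_ie_1^T,\dots,c\tau_ie_K^T\}\subset\operatorname{int}U,$$

where $c>0$ is small. They have zero stress and do not affect the balances. We may assume that the total weight has increased by less than $\varepsilon/2$.

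**Step 2: the truss.** Assign to each end of each strand a nondegenerate simplex in $\mathbb R^d$ with barycenter $0$. Choose the simplices at a node $x$ of $G$ so that all their vertices are distinct and nonzero. Label each vertex by the displacement $u^\pm$ of its strand end, and label the origin by $z(x)$. Lemma 3.1 extends these labelled points to a linkage $L_x$.

For small $\delta>0$, place the node $\xi$ of $L_x$ at $x+\delta\xi$. The load or support at $x$ acts on the node $\xi=0$. Give all linkage bars the area $\delta^{-1/2}$. Replace a strand of area $\alpha$ by $(d+1)^2$ bars of area $\alpha/(d+1)^2$, joining each vertex of one end simplex to each vertex of the other. We call these bars *wires*.

The linkages weigh $O(\delta^{1/2})$, and the weight of the wires tends to that of the strands. So the weight and the geometry are as claimed when $\delta$ is small.

On the space of nodal fields vanishing on $\Gamma$, the stiffness matrix is

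$$A_\delta+\delta^{-3/2}H.$$

Here $A_\delta$ comes from the wires, and $H$ is the stiffness matrix of the unscaled linkages with unit areas. As $\delta\to0$ we have $A_\delta\to A_0$, where $A_0$ is computed with direction $\tau_i$ and length $\ell_i$ for every wire along bar $i$. Let $V=\ker H$. The labels form a matrix field $\omega$ whose columns lie in $V$.

**Step 3: $A_0$ is positive definite on $V$.** By Lemma 3.1, a field $\phi\in V$ is described on each $L_x$ by parameters $b_x,W_x,\lambda_x$, with $b_x=0$ on $\Gamma$. The limiting elongation of a wire from the vertex $\xi^-$ at $x$ to the vertex $\xi^+$ at $y$ is

$$\tau^T(b_y-b_x)+\tau^T(W_y\xi^+-W_x\xi^-)+\lambda_y^Ta^+-\lambda_x^Ta^-.\tag{3.3}$$

Suppose that all these elongations vanish. The idle strand with label $0$ gives $W_x\tau=W_y\tau=0$ and $\tau^T(b_y-b_x)=0$, because $\xi^-$ and $\xi^+$ range independently over the vertices of simplices. By Property A, all $W_x$ and $b_x$ vanish.

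The other idle strands give $\lambda_x=\lambda_y$. By connectedness, all $\lambda_x$ equal one vector $\lambda$. Now (3.3) gives $\sigma^T\lambda=0$ for every strand, so $s_i^T\lambda=0$ for every bar. By (2.2), $f\lambda=0$, and therefore $\lambda=0$.

**Step 4: the labels solve the limit problem.** Let $\phi\in V$. The terms with $W$ in (3.3) sum to zero over the wires of a strand, since both simplices have barycenter $0$. Using (2.2) and (2.3), we obtain

$$\begin{aligned}\phi^TA_0\omega&=\sum_{\text{strands}}\alpha\big[\tau^T(b_y-b_x)+\lambda_y^Ta^+-\lambda_x^Ta^-\big]\sigma^T\\&=\sum_x\big(b_x+z(x)\lambda_x\big)^Tf(x)=\phi^Tf.\end{aligned}\tag{3.4}$$

By Step 3, $\omega$ is the only field with columns in $V$ that satisfies (3.4) for all $\phi\in V$.

**Step 5: passage to the limit.** Step 3 implies $A_0+H\succ0$. For small $\delta$, the stiffness matrix dominates $A_\delta+H$ and is therefore uniformly positive definite. So the structure is stable, and its displacement $u_\delta$ is bounded. Moreover,

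$$Hu_\delta=\delta^{3/2}(f-A_\delta u_\delta)=O(\delta^{3/2}).$$

The columns of $u_\delta$ are thus within $O(\delta^{3/2})$ of $V$. The linkage bars have elongations $O(\delta^{3/2})$ and lengths of order $\delta$, so their stresses tend to $0\in\operatorname{int}\Sigma$.

For $\phi\in V$ we have $\phi^TA_\delta u_\delta=\phi^Tf$. Hence every limit point of $u_\delta$ solves (3.4), and $u_\delta\to\omega$. The stress in each wire tends to that of its strand, and $u_\delta|_F\to z$. All these limits lie in the interiors of the corresponding constraint sets. The truss is therefore feasible for small $\delta$. □

Apply the theorem to an optimal solution of $(R_G)$. By Lemma 2.1, one convex problem then yields a feasible truss that is, up to $\varepsilon$, no heavier than the global optimum of $(P_G)$.

*Remark 3.3* The theorem concerns the linear model. The short bars may have rotations of order $1/\delta$, so the construction does not cover minimum bar lengths, rotation limits or buckling. The lower bound of Lemma 2.1 remains valid when such constraints, or the lower bounds on $t_i$ used in [1], are added.

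## 4 Free-layout problems

### 4.1 The dual of the relaxation

Assign multipliers $v(x)\in\mathbb R^{d\times K}$ and $p(x)\in\mathbb R^{K\times K}$ to the nodes, with $v=0$ on $\Gamma$. The matrix $p(x)$ need not be symmetric. Call $(v,p)$ a *certificate* on $G$ if every state of every bar, running from $x$ to $y=x+\ell\tau$, satisfies

$$\tau^T\big[v(y)-u^+p(y)-v(x)+u^-p(x)\big]\sigma\le\ell.\tag{4.1}$$

This condition does not depend on the orientation of the bar. Define

$$\Phi(v,p)=\min_{z\in Z}\sum_{x\in F}\langle f(x),\,v(x)-z(x)p(x)\rangle.$$

For a state of the form $(u,\,u+\ell\tau\sigma^T)$, inequality (4.1) reads $\Lambda_{xy}(u,\sigma)\le1$, where

$$\Lambda_{xy}(u,\sigma)=\ell^{-1}\tau^T\big[v(y)-v(x)-u(p(y)-p(x))\big]\sigma-\sigma^Tp(y)\sigma.\tag{4.2}$$

**Proposition 4.1** *Every certificate satisfies $\Phi(v,p)\le\operatorname{val}(R_G)$. Under Property A, equality holds for some certificate.*

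*Proof* Take a feasible point of $(R_G)$. Multiply (4.1) by the strand areas, sum, and use (2.2) and (2.3). This gives $\sum_x\langle f,v-zp\rangle\le\sum_it_i$, which proves the first claim.

For the second, consider the convex set of triples $(w,r_1,r_2)$ generated by points of $\prod_i\mathcal C_i\times Z$, where $w\ge\sum_it_i$ and $r_1,r_2$ are the residuals of (2.2) and (2.3). The point $(\operatorname{val}(R_G),0,0)$ is not in its interior. Separation gives a nonzero triple $(\mu,v,p)$ with $\mu\ge0$, such that (4.1) holds with right side $\mu\ell$ and $\Phi(v,p)\ge\mu\operatorname{val}(R_G)$.

Suppose $\mu=0$. Then $\Lambda_{xy}(u,\sigma)\le0$ on every bar for all small $u,\sigma$, so the part linear in $\sigma$ vanishes. Thus $\tau^T(v(y)-v(x))=0$ and $p(y)=p(x)$. By Property A, $v=0$ and $p$ is constant. Since $0\in\operatorname{int}Z$, the inequality $\Phi\ge0$ forces $f(x)p^T=0$ for all $x$. Hence $p=0$, a contradiction. So $\mu>0$, and we may divide by it. □

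### 4.2 A Michell-type formula

In this subsection, $\Omega$ is a bounded open convex set containing $X_0$. We assume that $X_0$ affinely spans $\mathbb R^d$ and that $\Gamma$ contains $d$ affinely independent points. The problem $(P_\Omega)$ asks for the infimum of the weights of all feasible trusses with nodes in $\Omega$.

Let $G_h$ denote the complete ground structure on any finite set $X$, with $X_0\subseteq X\subset\Omega$, that comes within distance $h$ of every point of $\Omega$. It satisfies Property A. Below, $c$ and $C$ are positive constants that depend on $\Omega$ and the data, but not on $X$ or $h$.

**Lemma 4.2** *Let $(v,p)$ be a certificate on $G_h$ with $\Phi(v,p)\ge0$. For distinct $x,y\in X$:*

i. *$|v(x)|+|p(x)|\le C$, $\ |p(y)-p(x)|\le C|y-x|$, and $|(y-x)^T(v(y)-v(x))|\le C|y-x|^2$.*

ii. *If $x\in X_0$, $0<r\le c$ and $\max\{h,|y-x|\}\le r^2$, then $|v(y)-v(x)|\le Cr$.*

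iii. *$\Lambda_{xy}(u,\sigma)\le1+C|y-x||\sigma|^2$ for all $u\in U$ and $\sigma\in\Sigma$.*

*Proof* Write $y=x+\ell\tau$.

i. Let $M=1+\max_X|p|$. We have $\Lambda_{xy}(u,\sigma)\le1$ whenever $|u|\le c$ and $|\sigma|\le cM^{-1/2}$. On this range the quadratic term is bounded, so

$$|\tau^T(v(y)-v(x))|+|p(y)-p(x)|\le C\sqrt M\,\ell.\tag{4.3}$$

The complete ground structure on $X_0$ is stable, and therefore $|v|\le C\sqrt M$ on $X_0$. From $\Phi\ge0$ and $0\in\operatorname{int}Z$ we get $|f(x)p(x)^T|\le C\sqrt M$ on $F$. By (4.3), $|f(x)p(y)^T|\le C\sqrt M$ for all $x\in F$ and $y\in X$. Independence of the loads gives $|p(y)|\le C\sqrt M$. Hence $M\le C$.

It remains to bound $v$ on $X$. By (4.3), $|(y-x)^Tv(y)|\le C$ for every $x\in X_0$. Since the differences of points of $X_0$ span $\mathbb R^d$, this gives $|v(y)|\le C$.

ii. For each $j$, choose $w\in X$ within $h$ of $x+re_j\in\Omega$. Both $w-x$ and $w-y$ equal $re_j+O(r^2)$. By part i, both $re_j^T(v(w)-v(x))$ and $re_j^T(v(w)-v(y))$ are $O(r^2)$. Subtracting proves the claim.

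iii. Let $U$ contain the ball of radius $c_0$ about $0$, and put $\beta=\ell|\sigma|/c_0$. If $\beta\le1$, then $(1-\beta)u$ and $(1-\beta)u+\ell\tau\sigma^T$ lie in $U$. So $\Lambda_{xy}((1-\beta)u,\sigma)\le1$. By part i, restoring $u$ changes the left side by at most $C\beta|\sigma|$.

If $\beta>1$, then $\Lambda_{xy}(0,\sigma/\beta)\le1$ gives $-\sigma^Tp(y)\sigma\le\beta^2+C\beta|\sigma|$. The part of $\Lambda_{xy}(u,\sigma)$ linear in $\sigma$ is at most $C|\sigma|\le C\beta|\sigma|$. Since $\ell$ is bounded, all these terms are at most $C\ell|\sigma|^2$. □

Let $(D_\Omega)$ be the problem of finding the supremum of $\Phi(v,p)$ over $C^1$ maps $v:\Omega\to\mathbb R^{d\times K}$ and $p:\Omega\to\mathbb R^{K\times K}$ such that $v=0$ on $\Gamma$ and

$$\tau^T\big[\partial_\tau v(x)-u\,\partial_\tau p(x)\big]\sigma-\sigma^Tp(x)\sigma\le1\tag{4.4}$$

for all $x\in\Omega$, $|\tau|=1$, $u\in U$ and $\sigma\in\Sigma$. The constraints are linear in $(v,p)$, and $\Phi$ is concave.

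**Theorem 4.3** *Under the assumptions of this subsection:*

i. $\operatorname{val}(P_\Omega)=\operatorname{val}(D_\Omega)$.

ii. $0\le\operatorname{val}(R_{G_h})-\operatorname{val}(P_\Omega)\le Ch^{1/11}$.

iii. $\operatorname{val}(P_{G_h})\to\operatorname{val}(P_\Omega)$ *as* $h\to0$.

*Proof* Let $(v,p)$ be feasible for $(D_\Omega)$, and take a state of any bar in $\Omega$. Interpolate $u$ affinely along the bar from $u^-$ to $u^+$; its values stay in $U$. The derivative of $\tau^T(v-up)\sigma$ along the bar is the left side of (4.4), so integration gives (4.1). Thus $(v,p)$ is a certificate on every ground structure in $\Omega$. Proposition 4.1, Lemma 2.1 and Theorem 3.2 yield

$$0\le\operatorname{val}(D_\Omega)\le\operatorname{val}(P_\Omega)\le\operatorname{val}(R_{G_h}).$$

For i and ii it remains to prove

$$\operatorname{val}(R_{G_h})\le\operatorname{val}(D_\Omega)+Ch^{1/11}.\tag{4.5}$$

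The left side is bounded by the weight of a fixed feasible truss on $X_0$, so we may assume that $h$ is small. Put $\varepsilon=h^{1/11}$, $\eta=\varepsilon^2$ and $\ell=\varepsilon^5$.

Take an optimal certificate $(v,p)$ on $G_h$. Extend it to $\Omega$ by composing with a Borel map $\pi:\Omega\to X$ that selects a nearest node. If $x$ and $y=x+\ell\tau$ lie in $\Omega$, then

$$\left|\frac{\pi(y)-\pi(x)}{|\pi(y)-\pi(x)|^2}-\frac\tau\ell\right|\le\frac{Ch}{\ell^2}=C\varepsilon.$$

By Lemma 4.2, i and iii, the extended functions satisfy

$$\Lambda_{x,\,x+\ell\tau}(u,\sigma)\le1+C\varepsilon(1+|\sigma|^2)\qquad(u\in U,\ \sigma\in\Sigma).\tag{4.6}$$

Convolve them with a standard nonnegative mollifier of radius $\eta$, obtaining $\tilde v,\tilde p$. Inequality (4.6) is linear in $(v,p)$, so it persists at points $x$ farther than $2\eta$ from $\partial\Omega$. The first and second derivatives of $\tilde v,\tilde p$ are $O(\eta^{-2})$, and $\ell\eta^{-2}=\varepsilon$. By Taylor's formula, $(\tilde v,\tilde p)$ satisfies (4.4) at these points with the right side

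$$1+C\varepsilon(1+|\sigma|^2).\tag{4.7}$$

Translate so that $\Omega$ contains a ball of radius $r_0$ about $0$, and put $\theta=1-3\eta/r_0$. By convexity, $\theta\Omega$ stays at distance at least $3\eta$ from $\partial\Omega$. Define

$$\hat v(x)=\theta^{-1}\tilde v(\theta x),\qquad\hat p(x)=\tilde p(\theta x).$$

Since $\theta U\subseteq U$, this pair satisfies (4.4) on all of $\Omega$ with right side (4.7). For $x\in X_0$, the values $\tilde v(\theta x)$ and $\tilde p(\theta x)$ are averages over nodes within $C\varepsilon^2$ of $x$. By Lemma 4.2, i and ii, $(\hat v,\hat p)$ is within $C\varepsilon$ of $(v,p)$ on $X_0$.

Subtract from $\hat v$ fixed smooth bump functions with coefficients $O(\varepsilon)$, so that it vanishes on $\Gamma$. This only enlarges the constant $C$ in (4.7). With that constant, the pair

$$(\hat v,\ \hat p+C\varepsilon I)/(1+C\varepsilon)$$

is feasible for $(D_\Omega)$. Since $\Phi$ is a Lipschitz function of the values on $X_0$, (4.5) follows.

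For iii, take a feasible truss in $\Omega$ of nearly optimal weight. Multiply its areas by a factor slightly above $1$, so that its displacements and stresses lie in the interiors of the constraint sets. Move each node outside $X_0$ to a nearest point of $X$. For small $h$ the nodes remain distinct. By continuity, the truss remains stable and feasible, with nearly the same weight. □

We have not tried to optimize the exponent $1/11$.

**Corollary 4.4** *In Theorem 4.3, let $K=1$, $U=\{|u|\le\rho\}$, $\Sigma=\mathbb R$ and $Z=U^F$. Then $\operatorname{val}(P_\Omega)$ is given by (1.1), with $v$ and $p$ of class $C^1$.*

*Proof* Maximize (4.4) over $u$ and over the sign of $\sigma$. It becomes $B\sigma-p\sigma^2\le1$ for all $\sigma\ge0$, where $B=|\tau^T\partial_\tau v|+\rho|\partial_\tau p|$. This holds exactly when $p\ge0$ and $B\le2\sqrt p$. Minimizing over $z$ in $\Phi$ gives the objective in (1.1). □

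## 5 Conic formulations and example

In this section, $U$ requires each column of $u$ to have norm at most $\rho$, for some norm $\|\cdot\|$ on $\mathbb R^d$, and $\Sigma=[-\nu,\nu]^K$. We allow $\nu=\infty$, in which case the constraints involving $\nu$ are dropped. Put $r_i=\rho\|\tau_i\|_*$, where $\|\cdot\|_*$ is the dual norm. The axial displacements $a=(a^-,a^+)$ of the states of bar $i$ fill the polytope

$$|a_k^\pm|\le r_i,\qquad|a_k^+-a_k^-|\le\nu\ell_i,\qquad k=1,\dots,K.\tag{5.1}$$

We assume that $Z$ is conic quadratic representable. This holds for Euclidean, $l_1$ and $l_\infty$ displacement bounds and for compliance bounds.

### 5.1 A single load

Let $\mathcal K_i$ be the convex cone of all $(t,s,j^-,j^+)\in\mathbb R^4$ with

$$|j^\pm|\le r_is,\qquad0\le j^+-j^-\le\nu\ell_is,\qquad t\ge0,\qquad\ell_i^2s^2\le t\,(j^+-j^-).\tag{5.2}$$

**Proposition 5.1** *For $K=1$, the cone $\mathcal C_i$ consists of the vectors*

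$$(t_1+t_2,\ s_1-s_2,\ j_1^-+j_2^-,\ j_1^++j_2^+),\qquad(t_l,s_l,j_l^-,j_l^+)\in\mathcal K_i,\quad l=1,2.$$

*Proof* A vector (2.4) with $\sigma\ge0$ satisfies (5.2). One with $\sigma\le0$ satisfies it after the sign of its second entry is changed. This proves one inclusion.

Conversely, take a point of $\mathcal K_i$ with $s>0$, and set $a^\pm=j^\pm/s$. These numbers satisfy (5.1), with $\sigma=(j^+-j^-)/(\ell_is)>0$. The strand of area $s/\sigma$ has force $s$, fluxes $j^\pm$ and volume $\ell_i^2s^2/(j^+-j^-)\le t$. An unstressed strand supplies the remaining volume. If $s=0$, then $j^\pm=0$ and an unstressed strand suffices. Finally, replacing $a$ by $-a$ reverses the force and preserves the volume and the fluxes. □

Apart from the description of $Z$, the problem $(R_G)$ on $n$ bars thus has $2n$ three-dimensional quadratic cones and $O(n)$ linear constraints. Each single-load subproblem in [1, (4.22)] has $n(1+2m)$ such cones, where $m$ counts the displacement and stress constraints.

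### 5.2 Several loads

Write (5.1) as $|c_l^Ta|\le1$ for $l=1,\dots,3K$. The vector (2.4) equals $\mathcal L_i(\alpha,\alpha a,\alpha aa^T)$ for a linear map $\mathcal L_i$. Let $(S_G)$ be the semidefinite problem obtained from $(R_G)$ by replacing $\mathcal C_i$ with

$$\Big\{\mathcal L_i(\alpha,m,Y):\ \begin{pmatrix}\alpha&m^T\\m&Y\end{pmatrix}\succeq0,\quad c_l^TYc_l\le\alpha\ \text{ for all }l\Big\}.$$

The next proof uses the random sign argument of Nemirovski, Roos and Terlaky [12].

**Proposition 5.2** *Let $\kappa=\sqrt{1+2\ln6K}$. Then*

$$\operatorname{val}(S_G)\le\operatorname{val}(R_G)\le\kappa\operatorname{val}(S_G).$$

*Proof* The new cone contains $\mathcal C_i$, which gives the first inequality.

For the second, take an admissible triple $(\alpha,m,Y)$. If $\alpha=0$, the triple is zero, because the $c_l$ span $\mathbb R^{2K}$. So assume $\alpha=1$. Put $Q=Y-mm^T\succeq0$, $q_l=(c_l^TQc_l)^{1/2}$ and $\beta=\sqrt{2\ln6K}$. Let $E$ be the compact set of all $\zeta$ with $|c_l^T\zeta|\le\beta q_l$ for every $l$.

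Let $B$ be any symmetric matrix. Diagonalizing $Q^{1/2}BQ^{1/2}$ gives $Q=\sum_jw_jw_j^T$ with $w_j^TBw_k=0$ for $j\ne k$. For every choice of signs, $\zeta=\sum_j\pm w_j$ satisfies $\zeta^TB\zeta=\langle B,Q\rangle$. With independent uniform signs, Hoeffding's inequality gives

$$\Pr\{|c_l^T\zeta|>\beta q_l\}<2\exp(-\beta^2/2)=1/(3K).$$

The inequality is strict because $\zeta$ takes finitely many values. Hence some choice of signs gives $\zeta\in E$. As $B$ was arbitrary, separation shows that $Q$ is a convex combination of matrices $\zeta\zeta^T$ with $\zeta\in E$.

For these $\zeta$, the points $(m\pm\zeta)/\kappa$ satisfy (5.1), because

$$|c_l^Tm|+\beta q_l\le\sqrt{1+\beta^2}\,(c_l^TYc_l)^{1/2}\le\kappa.$$

With equal weights on the two signs, they have first moment $m/\kappa$ and second moment $Y/\kappa^2$. Therefore, if $(t,s,J^-,J^+)=\mathcal L_i(\alpha,m,Y)$, then

$$(\kappa t,\ s,\ J^-/\kappa,\ J^+/\kappa)\in\mathcal C_i.$$

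Doing this on every bar and replacing $z$ by $z/\kappa$ turns a feasible point of $(S_G)$ into one of $(R_G)$. □

Under Property A, Theorem 3.2 now gives a feasible truss, with added joints, whose weight is at most $\kappa\operatorname{val}(S_G)+\varepsilon$.

### 5.3 An exact solution

*Example 5.3* Let $d=2$, with supports at $(0,0)$ and $(0,1)$. A single load consists of the force $3e_1$ at $(1,0)$ and the force $e_1$ at $(13,0)$. The only constraint is $|u(x)|\le1$ at every node. We show that

$$\operatorname{val}(P_\Omega)=72$$

for every bounded open convex $\Omega$ containing the four terminals.

For the lower bound, put $p=q(x_1)^2$ and $v=V(x_1)e_1$, where $V(0)=0$ and

$$q(r)=\min\{5,\max\{3,r+2\}\},\qquad V'(r)=\begin{cases}6,&r<1,\\0,&1<r<3,\\10,&r>3.\end{cases}$$

Then $|V'|+|p'|=2\sqrt p$ almost everywhere, which implies the constraint in (1.1). That constraint is convex, so it survives mollification in $x_1$. Subtracting a constant restores $V(0)=0$. In the limit, the objective is

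$$3V(1)+V(13)-3q(1)^2-q(13)^2=18+106-27-25=72.$$

For the upper bound, put nodes at $0,1,3,13$ on the horizontal axis and subdivide $[1,3]$ finely. In the complete ground structure, use only the bars between consecutive nodes of the axis. Take $z=e_1$ at both loaded nodes. Take the force $s=4$ on $(0,1)$ and $s=1$ on $(1,13)$. Let the fluxes of each bar be the end values of

$$J(r)=\begin{cases}4r/3,&0<r<1,\\-5/(r+2),&1<r<3,\\(r-8)/5,&3<r<13.\end{cases}$$

Both (2.2) and (2.3) hold.

On each bar put $N=\max\{s,|J^-|,|J^+|\}$. Use the forces $(N+s)/2$ and $(N-s)/2$ for the two terms of Proposition 5.1, and share the fluxes in the same proportion. The required volume is $\ell^2N^2/(J^+-J^-)$. It equals $12$ on $[0,1]$ and $50$ on $[3,13]$. On $[r,r+\ell]\subseteq[1,3]$ it equals $5\ell(r+\ell+2)/(r+2)$, and the sum of these terms tends to $10$. Theorem 3.2 gives $\operatorname{val}(P_\Omega)\le72$.

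For comparison, the least value of $\sum_i\ell_i|s_i|$ under (2.2) is $16$. A constant $p$ in (1.1) therefore gives only the compliance bound $16^2/4=64$. Sizing the two collinear bars $[0,1]$ and $[1,13]$ requires $4/t_1+144/t_2\le1$, and hence a volume of at least $196$.

The example also shows that Theorem 3.2 needs the added joints. Let $G$ be the complete ground structure on the four terminals. The same two bars, with fluxes $(0,2)$ and $(-1,1)$, give $\operatorname{val}(R_G)\le8+72=80$. A stable truss in $G$ must contain the bar from $(0,1)$ to $(13,0)$, and vertical equilibrium leaves this bar unstressed. The horizontal displacement of $(13,0)$ is then at most $1/13$. The horizontal bars at that node carry a total tension of at least $1$, have length at least $12$, and lengthen by at most $14/13$. Hence $\operatorname{val}(P_G)\ge144\cdot13/14>133$.

## References

1. Beck, A., Ben-Tal, A., Tetruashvili, L.: A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. J. Glob. Optim. **47**, 29–51 (2010)
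2. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
3. Bouchitté, G., Gangbo, W., Seppecher, P.: Michell trusses and lines of principal action. Math. Models Methods Appl. Sci. **18**, 1571–1603 (2008)
4. Camar-Eddine, M., Seppecher, P.: Determination of the closure of the set of elasticity functionals. Arch. Ration. Mech. Anal. **170**, 211–245 (2003)
5. Cheng, G., Guo, X.: ε-relaxed approach in structural topology optimization. Struct. Optim. **13**, 258–266 (1997)
6. Dalklint, A., Christiansen, R.E., Sigmund, O.: On performance bounds for topology optimization. arXiv:2410.20375 (2024)
7. Farivar, M., Low, S.H.: Branch flow model: relaxations and convexification, Parts I and II. IEEE Trans. Power Syst. **28**, 2554–2572 (2013)
8. Guevara Vasquez, F., Milton, G.W., Onofrei, D.: Complete characterization and synthesis of the response function of elastodynamic networks. J. Elast. **102**, 31–54 (2011)
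9. Kočvara, M.: Topology optimization with displacement constraints: a bilevel programming approach. Struct. Optim. **14**, 256–263 (1997)
10. Kuang, Z., Miller, O.D.: Computational bounds to light–matter interactions via local conservation laws. Phys. Rev. Lett. **125**, 263607 (2020)
11. Michell, A.G.M.: The limits of economy of material in frame-structures. Philos. Mag. **8**, 589–597 (1904)
12. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
13. Rozvany, G.I.N., Bendsøe, M.P., Kirsch, U.: Layout optimization of structures. Appl. Mech. Rev. **48**, 41–119 (1995)
14. Stolpe, M.: Global optimization of minimum weight truss topology problems with stress, displacement, and local buckling constraints using branch-and-bound. Int. J. Numer. Methods Eng. **61**, 1270–1309 (2004)
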